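# Gap-Free Logarithmic Regret with the Optimal Constant for Resource Allocation in NOMA-based Self-Organizing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Access points (APs) in a self-organizing network must share channels and set their transmit powers without a coordinator. Youssef et al. modeled this task, under non-orthogonal multiple access (NOMA), as a multi-player multi-armed bandit (MAB) with uniformly distributed rewards. They obtained regret $\mathcal O(\log^{2+\delta}T)$ when the best allocation is unique and its gap to the second best is known. This paper proves, in the same model, an $\mathcal O(\log T)$ bound that does not depend on the gap at all. With $K$ APs, each using $N$ out of $M$ channels, the channel allocation regret is at most $(\frac12+o(1))K(M-N)\log T$, uniformly over all instances. The constant is optimal for every network size, even against centralized policies. The power allocation regret is also logarithmic and gap-free, and its constant is optimal under a condition on the power budgets. The best earlier gap-free guarantees for heterogeneous multi-player bandits grow at least as $\sqrt T$.

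**Index Terms:** Uncoordinated channel and power allocation, multi-player MAB, multiple plays, NOMA, uniform rewards, minimax regret.

## I. Introduction

In a dense deployment, several APs reuse each channel, and exchanging measurements among them is expensive. The multi-player MAB framework lets the APs learn an allocation from their own feedback. Its performance measure is the regret, which is the reward lost relative to the best allocation.

In [1], Youssef et al. apply this framework to a NOMA network with AP-dependent rewards, multiple plays and non-zero reward on collision. Their main theorem gives regret $\mathcal O(\log^{2+\delta}T)$. It requires a unique optimal allocation, and the exploration length is tuned with the gap $\Delta$ between the two best allocations. For single plays, related game-theoretic dynamics reach $\mathcal O(\log^{1+\delta}T)$, with zero [2] or non-zero [3] reward on collision.

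A second line of work, started in [4], conveys bits through deliberate collisions. For heterogeneous players with single plays and zero reward on collision, logarithmic regret is obtained in [5]. The BEACON algorithm [6] improves this to $\tilde{\mathcal O}(K^2M\log T/\Delta)$, with a worst case of $\mathcal O(K\sqrt{MT\log T})$. A survey is given in [7].

All these analyses use only the boundedness of the rewards, and under that assumption alone a worst-case regret of order $\sqrt T$ is unavoidable [8]. The model of [1], however, specifies uniform rewards, whose mean can be estimated at rate $1/n$ from $n$ samples. For one player and uniform arms of unknown support, the optimal asymptotic constant of each instance is attained in [9], with a remainder that diverges as the gaps vanish. Logarithmic regret for one linear contextual learner is shown in [10] when the exact noise bound is known. Neither work treats several players.

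In this paper, we exploit the uniform rewards of [1] without knowing their supports. The contributions are the following.

- A distributed algorithm is proposed that needs no knowledge of the gap, the horizon or the number of APs. It allows several optimal allocations.
- Its channel allocation regret is at most $\frac12K(M-N)\log T+49K\log T/\log\log T$, plus a polynomial in the network size, on every instance. A gap-free logarithmic bound also holds for power allocation (Theorem 1).
- A matching lower bound is proved for all $K,M,N$ and every NOMA multiplexing limit (Theorem 2). Decentralization therefore does not affect the leading minimax constant.

Several ingredients are borrowed. Signaling by collisions is from [4], and reporting only the change in an estimate is from [6]. Sampling as much as a lower bound prescribes is the principle of [11]. Encoding a message in the time of a pulse is classical, see for example [12]. Lemma 4 is due to Goemans and is reported in [13]. The lower bound uses the change of measure of [14] with the enlarged supports of [9].

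Section II describes the model and Section III the algorithm. Section IV bounds the regret, using lemmas from Sections V and VI. Section VII gives the lower bound and Section VIII concludes.

## II. System Model

There are $K$ synchronized APs and $M$ channels. In each slot, every AP uses $N<M$ channels. A channel supports at most $\beta$ APs, where $KN\le\beta M$ and, without loss of generality, $\beta\le K$. There are $L\ge\beta$ received power levels. A channel allocation stage of $T_C$ slots is followed by a power allocation stage of $T_P$ slots. The APs have no identifiers and know none of $K$, $T_C$ and $T_P$.

Every reward is uniform on an unknown interval of length at most one, centered at its mean. The lengths are left unspecified in [1], and this bound is the one under which Hoeffding's inequality is applied there. In each slot, the reward vector is drawn afresh from a law that depends only on the current action profile. Its coordinates may be dependent. Logarithms are natural unless a base is shown.

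### A. Uncoordinated Channel Allocation

A profile $a=(S_1,\dots,S_K)$ assigns a set $S_k$ of $N$ channels to AP $k$. Let $k_m$ be the occupancy of channel $m$, that is, the number of APs on it. For each $m\in S_k$, AP $k$ observes $k_m$ and a reward. If $k_m\le\beta$, this reward has mean $\mu(k,m)/k_m$, with $\mu(k,m)\in[0,1]$, and its interval is determined by $(k,m,k_m)$. Otherwise the reward is zero.

A profile is *admissible* if $k_m\le\beta$ for all $m$. The expected regret $R_C$ is measured against the admissible profile with the largest mean sum reward, since the power stage of [1] presupposes admissibility. The defining formula in [1] maximizes over all profiles, and Theorem 1 covers that benchmark as well.

### B. Distributed Power Allocation

Channel $m$ now carries a fixed set of $K_m\le\beta$ APs. Number the levels by increasing power. The budget of AP $k$ on this channel allows the levels $1,\dots,L_k$. If two APs choose the same level, all APs on the channel receive zero. Otherwise, AP $k$ at level $l$ receives a reward with unknown mean in $(0,1]$, on an interval determined by $(k,m,l)$. Every AP on the channel therefore detects a collision almost surely. We assume that a collision-free profile exists, since otherwise there is no regret.

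The expected regret $R_P$ is summed over the channels. Let $d_m$ be the number of pairs $(k,l)$ that occur in some collision-free profile, minus $K_m$, and let
$$d_P=\sum_m d_m\le KN(L-1).$$

A channel is *audible* if $K_m\le1$, or if, from every collision-free profile, each AP with $L_k\ge2$ can cause a collision by changing its own level. This holds when the two smallest values of $L_k$ are equal. It also holds when $K_m=L$, as in the simulations of [1].

### C. Common Notation

Each stage has a set $\mathcal E$ of $D$ *items*, each owned by one AP, and a family $\mathcal F$ of profiles. A profile $a$ gives item $e$ a weight $x_e(a)\in\{0,1,\frac12,\dots,\frac1\beta\}$, and the item then yields mean reward $x_e(a)\mu_e$.

- *Channel stage.* The items are the pairs $(k,m)$, and $\mathcal F$ consists of the admissible profiles. The weight of $(k,m)$ is $1/k_m$ if $m\in S_k$ and $k_m\le\beta$, and zero otherwise. Set $d=K(M-N)$. For the unrestricted benchmark, let $\mathcal F$ consist of all profiles with $x(a)\ne0$ and set $d=KM$.
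- *Power stage on channel $m$.* The family $\mathcal F$ consists of the collision-free profiles. The items are the pairs $(k,l)$ that occur in them and have $L_k\ge2$. The weights are indicators, and $d=d_m$. APs with one level contribute equally to all profiles in $\mathcal F$. If there is no item, there is nothing to learn.

Every item has positive weight in some profile of $\mathcal F$. Every profile of $\mathcal F$ has at least one positive weight and at most $d$ zero weights. For $\theta\in\mathbb R^{\mathcal E}$, define
$$\Delta_\theta(a)=\max_{a'\in\mathcal F}\langle x(a'),\theta\rangle-\langle x(a),\theta\rangle,\qquad g_e(\theta)=\min_{a\in\mathcal F:\,x_e(a)>0}\frac{\Delta_\theta(a)}{x_e(a)}.$$
Write $\Delta=\Delta_\mu$ and $g_e=g_e(\mu)$. The items with positive weight in an optimal profile have $g_e=0$, so at most $d$ items have $g_e>0$.

Let $Q=16\beta KML$. It exceeds $\beta D$, $K$ and the regret of any slot. The symbol $\mathrm{poly}$ denotes a quantity bounded by $CQ^C$ for an absolute constant $C$, which may change between occurrences. It never depends on the horizon or on the reward laws.

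## III. Proposed Solution

### A. Proposed Algorithm for the Channel Allocation Problem

Let $S^0=\{1,\dots,N\}$ and $S^1=\{1,\dots,N-1,N+1\}$. In the first slot, all APs play $S^0$ and learn $K$ from the occupancy. While $j$ APs are unranked, each of them plays $S^1$ with probability $1/j$, and all other APs play $S^0$. Everyone learns how many APs played $S^1$. If exactly one did, it takes the next rank. This ranking takes at most $3K$ slots in expectation.

A *unit* of item $e$ at profile $a$ consists of playing $a$ for $1/x_e(a)$ slots and recording the rewards of $e$ only. Its regret is $\Delta(a)/x_e(a)$. Let $n_e$ count the units of $e$, and let the *clock* $t$ count the slots spent in units.

Let $\nu_{e,s}$ be the number of rewards of $e$ recorded at weight $1/s$, and let $Y_{e,s}$ be the average of the largest and the smallest of them. Then $n_e=\sum_s\nu_{e,s}/s$. The owner of $e$ computes
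$$\bar\mu_e=\frac1{n_e}\sum_s\nu_{e,s}Y_{e,s}.$$
All APs keep a common rounded version $\hat\mu_e$. The algorithm uses the two nondecreasing functions
$$r(t)=1+\big\lceil(1+\log t)^{1/4}\big\rceil,\qquad h(t)=\log t+2Q^2r(t).$$

**Algorithm 1**

*Initialization.* Rank the APs and take one unit of every item. Set $\hat\mu=0$ and run Step 3 with binary signaling. Then repeat the following epoch, breaking all ties by a fixed common rule.

1. *Planning.* Set $r=r(t)$ and $h=h(t)$. Find $\hat a\in\mathcal F$ with $\Delta_{\hat\mu}(\hat a)=0$. For each item, compute $\hat g_e=g_e(\hat\mu)$ and a profile $a_e$ attaining this minimum. Call $e$ *open* if $2n_e\hat g_e<h$ and *settled* otherwise. Set $\sigma=\min\{n_e:e\text{ open}\}$.
2. *Exploration phase.* For each $e$ in turn, take units at $a_e$ until
$$n_e\ge\min\left\{r\sigma,\ \left\lceil\frac{(1+1/r)h}{2\hat g_e}\right\rceil\right\},\tag{1}$$
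where the second term is infinite if $\hat g_e=0$.
3. *Signaling phase.* The owner of each item announces $z_e=\mathrm{round}\big(n_e(\bar\mu_e-\hat\mu_e)\big)$. Every AP adds $z_e/n_e$ to $\hat\mu_e$.

The items with positive weight in $\hat a$ are open, so $\sigma$ is well defined. Their units are taken at empirically optimal profiles and replace a separate exploitation phase.

When the stage ends, the APs adopt the latest $\hat a$, or a fixed admissible profile if no admissible $\hat a$ is available. An unfinished ranking is completed first and is charged to this stage.

### B. Signaling Dynamics

The integer $z_e$ is written as a sign bit followed by the Elias gamma code [15] of $|z_e|+1$. This code is prefix-free and has length at most $2\log_2(|z_e|+1)+2$. The *report* of an AP is the concatenation of the codewords of its items. Let $b$ be the total length of all reports.

Sending all reports bit by bit can take order $\log T$ slots in total, which would affect the leading constant. The APs therefore first try to convey them through the timing of a few pulses, while playing $\hat a$.

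A *pulse* from AP $k$ to AP $k'$ is a one-slot deviation from $\hat a$. If $S_k\ne S_{k'}$, AP $k$ replaces one of its channels by a channel in $S_{k'}\setminus S_k$. If $S_k=S_{k'}$, it replaces one by a channel outside $S_k$. In both cases, an occupancy observed by $k'$ changes.

*Timed step.* The APs play $\hat a$ for $\lfloor\sqrt\sigma\rfloor$ frames of $K$ slots. Slot $k$ of each frame is reserved for pulses addressed to the AP of rank $k$, which ignores the other slots. Number the APs that own items as $1,\dots,J$, in order of rank. Let $Z_j$ be the integer whose binary expansion is a one followed by the reports of owners $1,\dots,j$. Then $Z_1<\dots<Z_J$.

- Owner $j<J$ pulses to owner $j+1$ in frame $Z_j$. The latter learns $Z_j$ and computes $Z_{j+1}$.
- Owner $J$ pulses to every other AP in frame $Z_J$.
- If a required frame does not exist, no further pulse is sent.

Every owner except the first interprets the first pulse it receives as a relay pulse. Any other received pulse is final. Thus either all APs learn $Z_J$, or they all know at the end of the step that it failed.

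*Binary step.* If the timed step failed, the owners send their reports in turn, one bit per slot. All APs play $S^0$, except that the sender plays $S^1$ to send a one.

### C. Proposed Solution for the Distributed Power Allocation

The APs on channel $m$ know one another's ranks. They enumerate the bijections $\pi$ from themselves to $\{1,\dots,K_m\}$, with AP $k$ playing level $\min\{\pi(k),L_k\}$, until a slot is free of collisions. This must happen, because any collision-free profile can be compressed onto the lowest $K_m$ levels. In that slot the levels are distinct and at most $\pi(k)$. Comparing sums shows that they equal $\pi(k)$. Over all channels, this search costs at most $KN\beta!$.

Binary signaling starts from $\pi$. To send a one, the AP at level 1 moves to level 2, and any other AP moves to level 1. Each AP announces $L_k-1$ with a fixed-length binary code, so an AP with one level sends only zeros. The family $\mathcal F$ is then common knowledge, and the APs run Algorithm 1 with a new clock.

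On an audible channel, a pulse is a deliberate collision. On any other channel, the timed step is omitted and the binary step is always used. If $K_m=1$, no signaling is needed.

## IV. Regret Analysis

Consider the channel stage, or the power stage on one channel, with horizon $T\ge16$. Put
$$\lambda=(\log T)^{1/12}.$$
We let the algorithm run indefinitely and bound the positive parts of the slot regrets, so a phase cut by the horizon may be charged in full. Only epochs starting at a clock $t\le T$ matter. They satisfy $r\le\lambda^3+3$ and $h\le Q^2r^4$. The initialization costs $\mathrm{poly}$ in expectation, apart from the search of Section III-C.

Unprimed quantities refer to the start of an epoch, and primed ones to the start of the next. The estimation error is
$$\Lambda=\sum_e2n_e|\hat\mu_e-\mu_e|.$$
An epoch is *regular* if $\Lambda\le h$, and *late* if $r>\lambda$.

### A. Regret in the Irregular and Early Epochs

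By Lemmas 3(i) and 5(ii), an epoch lasts at most $\mathrm{poly}\cdot r^4t$ slots. For $j\ge0$, let $r_j=r(\mathrm e^j)$. The epochs with $\mathrm e^j\le t<\mathrm e^{j+1}$ have $r\le r_j+1$, so by Lemma 3(ii) there are at most $\mathrm{poly}\cdot r_j^5$ of them.

Apply Lemma 1 with $\tau=\mathrm e^{j+1}$ and $u=h(\mathrm e^j)-Q$. Since $2u(j+1)+6\le Q^3r_j^8\le \mathrm e^{Qr_j}$, the probability that any of these epochs is irregular is at most
$$\exp\big(Q^2r_j+2+Q-j-2Q^2r_j\big)\le \mathrm e^{-j-r_j}.$$
As $r_j\ge j^{1/4}$, the expected regret of all irregular epochs is at most $\mathrm{poly}\cdot\sum_jr_j^9\mathrm e^{-r_j}\le\mathrm{poly}$.

In a regular epoch, item $e$ receives at most $\min\{r\sigma,h/\hat g_e\}$ new units, by (1) and $n_e\ge1$. By Lemma 2 with $\theta=\mu$ and $y=h$, each unit costs at most $2\hat g_e+\beta h/\sigma$, and $\Delta(\hat a)\le h/\sigma$. The exploration phase therefore costs at most $D(2h+\beta rh)$. By Lemma 5(i) and (ii), the signaling phase costs at most $Kh+\mathrm{poly}\cdot r^4$. The epoch thus costs at most $\mathrm{poly}\cdot r^5$, and Lemma 3(ii) gives, for every $\rho\ge1$,
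$$\text{regret of the regular epochs with }r\le\rho\ \le\ \mathrm{poly}\cdot\rho^{10}.\tag{2}$$

If $\lambda<Q^4$, then (2) with $\rho=\lambda^3+3$ bounds the whole regret by $\mathrm{poly}$. Assume from now on that $\lambda\ge Q^4$, so that $r\le2\lambda^3$. By (2), the regular epochs that are not late cost at most $\mathrm{poly}\cdot\lambda^{10}$.

Let $\Omega$ be the event that $\Lambda\le\lambda$ at the start of every epoch with $t\le T$. Lemma 1 gives
$$\Pr(\Omega^c)\le(2\lambda^{13}+6)^Q\mathrm e^{2+Q-\lambda}\le \mathrm e^{-\lambda/2}.$$
By (2), the regular epochs on $\Omega^c$ contribute at most $\mathrm{poly}\cdot\lambda^{30}\mathrm e^{-\lambda/2}\le\mathrm{poly}$ to the expected regret.

It remains to treat the late epochs on $\Omega$. They are consecutive and satisfy $h\ge(r-2)^4\ge r^4/2$. By Lemma 3(iii),
$$\sigma\text{ grows by a factor of at least }\lambda\text{ from one late epoch to the next.}\tag{3}$$
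Since $1\le\sigma\le T$, their number is at most
$$1+\frac{\log T}{\log\lambda}=1+\frac{12\log T}{\log\log T}.\tag{4}$$

### B. Regret in the Exploration Phase

In a late epoch on $\Omega$, Lemma 2 applies with $\theta=\mu$ and $y=\lambda$. We distinguish two kinds of units.

*Units taken when $\hat g_e\ge\lambda^3/\sigma$.* Both $g_e$ and the cost of the unit differ from $\hat g_e$ by at most $(\lambda/h+\beta/\lambda^2)\hat g_e\le\hat g_e/\lambda$. Hence $g_e>0$, and the unit costs at most $g_e(1+1/\lambda)/(1-1/\lambda)$. If it is the $n$th unit of $e$, then (1) gives
$$1\le n-1\le\frac{(1+1/\lambda)^2h(T)}{2g_e}.$$
The factor $g_e$ cancels when the cost is multiplied by the number of units. At most $d$ items have $g_e>0$, and $h(T)\le\log T+4Q^2\lambda^3$. All such units therefore cost at most
$$\frac d2\cdot\frac{(1+1/\lambda)^3}{1-1/\lambda}\,h(T)\le\frac d2\log T+\mathrm{poly}\cdot\lambda^{11}.\tag{5}$$

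*Units taken when $\hat g_e<\lambda^3/\sigma$.* Lemma 2 gives $\Delta(a_e)\le2\lambda^3/\sigma$. Let $\phi$ be the largest value of $\Delta$ on $\mathcal F$ that does not exceed $2\lambda^3/\sigma$. These units occupy at most $\beta Dr\sigma\le2Q\lambda^3\sigma$ slots of the epoch, so they cost at most $2Q\lambda^3\sigma\phi$.

Consider the epochs whose $\phi$ lies in a given interval $(2^i,2^{i+1}]$, with $i\in\mathbb Z$. They have $\sigma\le2\lambda^32^{-i}$. By (3), their values of $\sigma\phi$ sum to at most $8\lambda^3$. By Lemma 4, only $\mathrm{poly}$ such intervals contain a gap. The units of the second kind therefore cost at most $\mathrm{poly}\cdot\lambda^6$ in total.

### C. Regret in the Signaling Phase

A signaling phase that begins within the horizon has $t'\le T$. In a late epoch on $\Omega$, we thus have $\Lambda,\Lambda'\le\lambda$. Lemma 2 also gives $\Delta(\hat a)\le\lambda/\sigma$.

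Suppose first that the timed step is used. Let $\chi=4K$ in the channel stage and $\chi=2K_m^2$ in the power stage. By Lemma 5(i), the step costs at most $K\lambda/\sqrt\sigma+\chi$. By (3), the first terms sum to at most $2K\lambda$. By (3) and Lemma 5(iii), at most $20D$ late epochs need the binary step, and each such step costs at most $\mathrm{poly}\cdot\log\lambda$. With (4), the signaling regret is at most
$$\frac{12\chi\log T}{\log\log T}+\mathrm{poly}\cdot\lambda.\tag{6}$$

On a channel that is not audible, Lemma 5(iii) bounds the cost of each binary step by $K_mb\le13K_mD\log\lambda$. With (4), the signaling regret is then at most
$$13K_mD\log T+\mathrm{poly}\cdot\lambda.\tag{7}$$

### D. Regret of the Proposed Technique

**Theorem 1.** *For every instance of the model and all $T_C,T_P\ge16$, the proposed solution satisfies*
$$R_C\le\frac{K(M-N)}2\log T_C+\frac{49K\log T_C}{\log\log T_C}+\mathrm{poly},\tag{8}$$
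$$R_P\le15\beta KNL\log T_P+\mathrm{poly}+KN\beta!.\tag{9}$$
*If all channels are audible, then*
$$R_P\le\frac{d_P}2\log T_P+\frac{25\beta KN\log T_P}{\log\log T_P}+\mathrm{poly}+KN\beta!.\tag{10}$$
*For the benchmark that maximizes over all channel profiles, (8) holds with $KM$ in place of $K(M-N)$. In every case, the total regret is $\mathcal O(\log(T_C+T_P))$, with a constant independent of the reward laws.*

*Proof.* Apart from the leading terms in (5) and in (6) or (7), all contributions above sum to at most $P\lambda^{11}$, where $P=\mathrm{poly}$. Note that
$$\frac{\log T}{\log\log T}=\frac{\lambda^{12}}{12\log\lambda}\ge\frac{\lambda^{11.5}}{12}.$$
If $\sqrt\lambda\ge12P$, this dominates $P\lambda^{11}$. Otherwise $P\lambda^{11}\le\mathrm{poly}$. This proves (8) and its variant.

On an audible channel, the coefficient of $\log T/\log\log T$ is at most $24K_m^2+1\le25K_m^2$. Since $\sum_mK_m^2\le\beta KN$, (10) follows. For (9), use $d_m\le D\le K_mL$, and note that $L\ge2$ whenever there is an item. The terms depending on $T$ are then at most $15K_m^2L\log T$ on either kind of channel. Summing over $m$ completes the proof. ∎

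## V. Exploration Phase

### A. Estimation of the Reward Means

The first lemma bounds the errors of all items jointly. This allows a single threshold $h\approx\log t$, however many items a profile contains.

**Lemma 1.** *Let $\tau\ge1$ and $u\ge1$. The probability that $\Lambda>u+Q$ at the start of some epoch with $t\le\tau$ is at most $(2u\log\tau+6)^Q\mathrm e^{2-u}$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *At the start of an epoch, suppose that $\sum_e2n_e|\theta_e-\hat\mu_e|\le y\le h$. Then*
$$|\Delta_\theta(a)-\Delta_{\hat\mu}(a)|\le\frac yh\Delta_{\hat\mu}(a)+\frac y\sigma\qquad\text{for all }a\in\mathcal F.\tag{11}$$
*Moreover, both $g_e(\theta)$ and $\Delta_\theta(a_e)/x_e(a_e)$ lie within $(y/h)\hat g_e+\beta y/\sigma$ of $\hat g_e$.*

*Proof.* See Appendix B. ∎

### B. Number of Epochs

**Lemma 3.**

(i) *In every epoch, $n'_e\le rn_e$ for all $e$, and $t'\le\beta rt$.*

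(ii) *For $\rho\ge1$, at most $3Q\rho^5$ epochs have $r\le\rho$.*

(iii) *If $Q^4\le\lambda<r$ and $\Lambda,\Lambda'\le\lambda$, then $\sigma'\ge r\sigma$.*

*Proof.* See Appendix C. ∎

### C. Number of Gap Scales

The family $\mathcal F$ is exponentially large, but its gaps occupy few scales.

**Lemma 4** (Goemans, see [13])**.** *The positive values of $\Delta$ on $\mathcal F$ meet at most $\mathcal O(Q\log Q)$ of the intervals $(2^i,2^{i+1}]$, $i\in\mathbb Z$.*

*Proof.* The argument is recalled in Appendix D. ∎

## VI. Signaling Phase

**Lemma 5.**

(i) *The timed step has regret at most $K\sqrt\sigma\,\Delta(\hat a)+\chi$, where $\chi=4K$ in the channel stage and $\chi=2K_m^2$ in the power stage.*

(ii) *In every epoch, $b\le\mathrm{poly}\cdot r^4$.*

(iii) *Suppose that $\lambda\ge Q^4$, $r\le2\lambda^3$ and $\Lambda,\Lambda'\le\lambda$. Then $b\le9D\log_2\lambda$. If also $\sigma\ge\lambda^{20D}$, the timed step succeeds whenever it is used.*

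*Proof.* (i) The step has at most $K\sqrt\sigma$ slots. In the channel stage, at most $2K$ of them contain a pulse. A pulse affects two channels, and the total mean reward of a channel lies in $[0,1]$, so it adds at most $2$ to the regret. In the power stage there are at most $2K_m$ pulses, each adding at most $K_m$.

(ii) Since $|Y_{e,s}-\mu_e/s|\le\frac12$, we have $|\bar\mu_e-\mu_e|\le\beta/2$. Hence $|\hat\mu_e-\mu_e|\le\beta$ after every update. By Lemma 3(i),
$$|z_e|=n'_e|\hat\mu'_e-\hat\mu_e|\le2\beta rt.$$
The claim follows from the code length and $\log t\le r^4$.

(iii) By Lemma 3(i),
$$|z_e|\le n'_e|\hat\mu'_e-\mu_e|+rn_e|\hat\mu_e-\mu_e|\le(1+r)\lambda/2\le2\lambda^4.$$
Each codeword therefore has at most $9\log_2\lambda$ bits. It follows that $Z_J<2^{b+1}\le\lambda^{10D}$, so frame $Z_J$ exists when $\sigma\ge\lambda^{20D}$. ∎

## VII. Optimality Results

Let $R_C^*(T)$ be the infimum, over all policies, of the worst-case channel allocation regret in the model of Section II. Centralized policies that know $T$ are allowed. Define $R_P^*(T)$ in the same way, for a fixed channel assignment and fixed sets of levels.

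**Theorem 2.** *For all $K,M,N,\beta$ with $N<M$ and $KN\le\beta M$,*
$$\lim_{T\to\infty}\frac{R_C^*(T)}{\log T}=\frac{K(M-N)}2.$$
*Moreover, $\liminf_{T\to\infty}R_P^*(T)/\log T\ge d_P/2$, and the ratio converges to $d_P/2$ if all channels are audible.*

*Proof.* The upper bounds are (8) and (10). The lower bounds are proved in Appendix E. ∎

**Remark.** Theorem 1 holds on every subclass of the model, whereas Theorem 2 concerns the whole class. The lower bound does not impose two further specifications of [1], namely that the largest $\mu(k,m)$ is exactly one and that the power means follow a parametric formula. If all rewards are required to lie in $[0,1]$, the constants are unchanged for $KN\le M$ and for the power stage. In the remaining cases, the lower bound loses at most a factor $\beta$. This is shown at the end of Appendix E.

## VIII. Conclusion

For the NOMA allocation model of [1], the gap-dependent bound $\mathcal O(\log^{2+\delta}T)$ was replaced by a logarithmic bound that is uniform over all instances. The minimax regret of channel allocation is $(\frac12+o(1))K(M-N)\log T$, and it is attained without a coordinator.

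The result relies on the uniform rewards of the model and cannot hold for arbitrary bounded rewards. The additive polynomial has a large degree that we have not optimized, and the planning step assumes exact offline optimization. The exact constant remains open for channels that are not audible and for the benchmark that includes overloaded channels.

## Appendix A: Proof of Lemma 1

Call a pair $c=(e,s)$ a class. There are at most $Q$ classes. The rewards of class $c$ are uniform on a fixed interval centered at $\mu_e/s$. Put $\xi_c=2|Y_c-\mu_e/s|\le1$, with $\xi_c=0$ if the class has no sample.

The number $\xi_c$ is the absolute difference between the distance from the smallest sample to the left end and the distance from the largest sample to the right end. Hence, for one of the two ends, all samples of the class are at distance at least $\xi_c$ from that end.

We have $n_e(\bar\mu_e-\mu_e)=\sum_s\nu_{e,s}(Y_{e,s}-\mu_e/s)$, and rounding ensures $2n_e|\hat\mu_e-\bar\mu_e|\le1$. Therefore
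$$\Lambda\le Q+\sum_c\nu_c\xi_c.\tag{12}$$

Fix, for every class, one end of its interval and a number $y_c\in[0,1]$. Let $W_t=\exp(\sum_c\nu_cy_c)$ if every sample recorded up to clock $t$ is at distance at least $y_c$ from the chosen end of its class. Otherwise let $W_t=0$.

Each clock step records exactly one sample, whose class $c$ is determined by the past. This sample keeps the required distance with conditional probability at most $1-y_c\le \mathrm e^{-y_c}$. Thus $W_t$ is a nonnegative supermartingale with $W_0=1$. The maximal inequality gives
$$\Pr\big(\sup_tW_t\ge \mathrm e^{u-2}\big)\le \mathrm e^{2-u}.\tag{13}$$

Consider the grid $\{0\}\cup\{\mathrm e^{-i/u}:0\le i\le\lceil u\log\tau\rceil\}$, which has at most $u\log\tau+3$ points. Suppose that $\Lambda>u+Q$ at some clock $t\le\tau$, and round each $\xi_c$ down to a grid point $y_c$. Classes with $\xi_c\ge1/\tau$ have $y_c\ge \mathrm e^{-1/u}\xi_c$. The other classes contribute at most one to $\sum_c\nu_c\xi_c$, because $\sum_c\nu_c=t$. By (12),
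$$\sum_c\nu_cy_c\ge \mathrm e^{-1/u}(u-1)\ge u-2.$$
The event in (13) therefore occurs for some choice of ends and grid points. There are at most $(2u\log\tau+6)^Q$ such choices, and a union bound completes the proof. ∎

## Appendix B: Proof of Lemma 2

If $e$ is settled, then $x_e(a)/(2n_e)\le x_e(a)\hat g_e/h\le\Delta_{\hat\mu}(a)/h$. If $e$ is open, then $x_e(a)/(2n_e)\le1/(2\sigma)$. Hence
$$|\langle x(a),\theta-\hat\mu\rangle|\le y\max_e\frac{x_e(a)}{2n_e}\le\frac yh\Delta_{\hat\mu}(a)+\frac y{2\sigma}.\tag{14}$$

Let $\hat V=\langle x(\hat a),\hat\mu\rangle$. Since $y\le h$, (14) gives $\langle x(a),\theta\rangle\le\hat V+y/(2\sigma)$ for every $a\in\mathcal F$. It also gives $\langle x(\hat a),\theta\rangle\ge\hat V-y/(2\sigma)$. The optimal values under $\theta$ and $\hat\mu$ thus differ by at most $y/(2\sigma)$. Adding (14) proves (11).

Dividing (11) at $a=a_e$ by $x_e(a_e)\ge1/\beta$ gives the claim on $\Delta_\theta(a_e)/x_e(a_e)$, and with it the upper bound on $g_e(\theta)$. For the lower bound, every $a\in\mathcal F$ with $x_e(a)>0$ satisfies
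$$\frac{\Delta_\theta(a)}{x_e(a)}\ge\Big(1-\frac yh\Big)\hat g_e-\frac{\beta y}\sigma.\qquad∎$$

## Appendix C: Proof of Lemma 3

(i) For an open item, the target in (1) is at most $r\sigma\le rn_e$. For a settled item, it is at most $\lceil(1+1/r)n_e\rceil\le2n_e\le rn_e$. A unit takes between $1$ and $\beta$ slots, so $t'\le\beta\sum_en'_e\le\beta rt$.

(ii) In each epoch, pick an open item with $n_e=\sigma$. Since $h/(2\hat g_e)>\sigma$, (1) gives $n'_e\ge(1+1/r)n_e$. An epoch with $r\le\rho$ starts with $1\le n_e\le t\le\exp(\rho^4)$. Each item is therefore picked in at most $1+\rho^4/\log(1+1/\rho)\le3\rho^5$ such epochs.

(iii) Let $n'_e<r\sigma$. We show that $e$ is settled in the next epoch. By (1),
$$2n'_e\hat g_e\ge(1+1/r)h,$$
and in particular $1/\sigma\le2r\hat g_e/h$.

The counts do not decrease, so $\sum_f2n_f|\hat\mu'_f-\hat\mu_f|\le\Lambda+\Lambda'\le2\lambda$. Also $h\ge(r-2)^4\ge r^4/2\ge2\lambda$. Lemma 2 with $\theta=\hat\mu'$ gives
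$$\hat g'_e\ge\hat g_e\Big(1-\frac{2\lambda+4\beta\lambda r}h\Big)\ge\hat g_e\Big(1-\frac{12\beta}{r^2}\Big)\ge\hat g_e\Big(1-\frac1{4r}\Big).$$
Consequently $2n'_e\hat g'_e\ge(1+\frac1{2r})h\ge h+2r$.

By (i), $\log t'\le\log t+\log(\beta r)\le\log t+r$. Hence $1+\log t'\le(r-1)^4+r\le r^4$, which gives $r'\le r+1$. It follows that $h'\le h+r+2Q^2\le h+2r$, so $e$ is settled. Every item that is open in the next epoch therefore has $n'_e\ge r\sigma$. ∎

## Appendix D: Proof of Lemma 4

Choose one gap from every second interval that contains one. This gives $\Delta_1>\dots>\Delta_q>0$ with $\Delta_i\ge2\Delta_{i+1}$. Let $p=\beta D$. Each $\Delta_i$ is the inner product of the vector $(\mu_e/s)_{e,s}\in\mathbb R_+^p$ with some $y_i\in\{-1,0,1\}^p$. Rescaling that vector shows that the polyhedron
$$\{v\in\mathbb R_+^p:\ \langle y_i-2y_{i+1},v\rangle\ge0\ \text{ for }i<q,\ \ \langle y_q,v\rangle\ge1\}$$
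is nonempty. It lies in the nonnegative orthant, so it has a vertex $v$. All coefficients of the constraints are integers of absolute value at most $3$. By Cramer's rule, the coordinates of $v$ are at most $(3p)^p$. Thus
$$2^{q-1}\le\langle y_1,v\rangle\le p(3p)^p,$$
and $q=\mathcal O(Q\log Q)$. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 2

In this appendix, the power stage is treated as one problem over all channels. Its items are all triples $(k,m,l)$ that occur in a collision-free profile, and $d=d_P$. In the channel stage, $d=K(M-N)$. Weights are defined for all profiles and vanish on overloaded or colliding channels. Let $\operatorname{supp}(a)$ be the set of items with positive weight.

Let $\mathcal F_0$ be the set of profiles that are optimal when all means equal $\frac12$. Every other profile then loses at least $\frac12$. In the channel stage, $\mathcal F_0$ consists of the profiles with all occupancies at most one if $KN\le M$, and with all occupancies in $[1,\beta]$ if $KN\ge M$. In the power stage, it consists of the collision-free profiles.

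Every item occurs in a profile of $\mathcal F_0$. In the channel stage, this follows by permuting the channels. Fix $a^0\in\mathcal F_0$ and let $U_0=\operatorname{supp}(a^0)$. Exactly $d$ items lie outside $U_0$, and we may assume $d\ge1$.

### A. Ordering the Items

We partition these $d$ items into groups $G_1,\dots,G_q$ and write $U_i=U_0\cup G_1\cup\dots\cup G_i$. A profile has *type $i$* if it belongs to $\mathcal F_0$ and its support lies in $U_i$ and meets $G_i$. A profile has at most one type. The partition will satisfy the following property.

(P) For each $i$, a profile of type $i$ exists, and every profile of type $i$ gives all items of $G_i$ the same positive weight.

*Case 1: $KN\le M$, or $KN=\beta M$, or the power stage.* All positive weights in $\mathcal F_0$ are equal. Let $G_i$ be a smallest nonempty set of the form $\operatorname{supp}(a)\setminus U_{i-1}$ with $a\in\mathcal F_0$. Minimality gives (P).

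*Case 2: $M<KN<\beta M$.* Here $\beta\ge2$, and we use singletons. Starting from $U=U_0$, add an item $e$ whenever some profile of $\mathcal F_0$ uses $e$ and is supported in $U\cup\{e\}$. We must show that $U=\mathcal E$ when this process stops.

Let $k_m$ denote the occupancies of $a^0$. Form a directed graph on the APs, the channels and an extra node $o$, with the following arcs:

- $m\to k$ if $(k,m)\in U_0$, and $k\to m$ if $(k,m)\in U\setminus U_0$;
- $o\to m$ if $k_m\ge2$, and $m\to o$ if $k_m<\beta$.

Read $m\to k$ as "$k$ leaves $m$" and $k\to m$ as "$k$ joins $m$". A simple directed cycle then transforms $a^0$ into a profile of $\mathcal F_0$. Consequently,
$$\text{if }o\text{ reaches }k\text{ and }m\text{ reaches }o,\text{ then }(k,m)\in U.\tag{15}$$
Otherwise, the new arc $k\to m$ would close a simple cycle, and $(k,m)$ could be added.

Choose channels $m_0$ and $m_1$ with $k_{m_0}<\beta$ and $k_{m_1}\ge2$. A channel $m$ with $k_m=\beta$ carries an AP $k$ that is not on $m_0$. Since $o\to m\to k$, (15) yields the path $m\to k\to m_0\to o$. All other channels have an arc to $o$. Hence every channel reaches $o$.

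If $k_m=1$, some AP $k$ on $m_1$ is not on $m$, and (15) yields the path $o\to m_1\to k\to m$. All other channels have an arc from $o$. Hence $o$ reaches every channel, and therefore every AP. By (15), $U=\mathcal E$.

### B. The Instances

Fix a small $\varepsilon>0$, and put $\varepsilon_i=\varepsilon^{q+1-i}$ and $w=1-4\varepsilon$. In the *base instance*, $\mu_e=\frac12$ on $U_0$ and $\mu_e=\frac12-\varepsilon_i$ on $G_i$. The rewards are independent, and all their intervals have length $w$. The profile $a^0$ is optimal. Let $P_a$ be the law of the rewards under profile $a$.

In *alternative $i$*, the means on $G_i$ are raised by $\eta=(1+\sqrt\varepsilon)\varepsilon_i$. To do so, the interval of each $e\in G_i$ at weight $x$ is extended to the right by $2\eta x$. Its length remains at most one.

We now specify the joint law $P_a^i$ of this alternative. Let $\bar x=\max_{e\in G_i}x_e(a)$. If $\bar x=0$, set $P_a^i=P_a$. Otherwise let $\gamma=w/(w+2\eta\bar x)$. Each new marginal dominates $\gamma$ times the old one, so it is a mixture of the old marginal, with weight $\gamma$, and a residual probability law. Let $H_a$ be the product of the residual laws, and set
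$$P_a^i=\gamma P_a+(1-\gamma)H_a.$$
This law has the required uniform marginals, and
$$\mathrm{KL}(P_a\|P_a^i)\le\log(1/\gamma)\le2\eta\bar x/w.\tag{16}$$

By (P), a profile of type $i$ beats $a^0$ in alternative $i$ by at least $\varepsilon_i(\sqrt\varepsilon/\beta-KN\varepsilon)$, which is positive for small $\varepsilon$. Profiles whose support avoids $G_i$ keep their values, so they are strictly suboptimal in alternative $i$. Profiles whose support meets $G_i$ are strictly suboptimal in the base instance. For small $\varepsilon$, the overall optimum of each instance lies in $\mathcal F_0$, so all slot regrets are nonnegative.

### C. Change of Measure

For each $T$, take a policy whose worst-case regret is within one of the minimax value. By Theorem 1, its regret is $\mathcal O(\log T)$ on all the instances above. Let $A$ be the event that at least half of the slots use a profile whose support meets $G_i$. By Markov's inequality, $A$ has probability $\mathcal O(\log T/T)$ in the base instance, and $A^c$ has probability $\mathcal O(\log T/T)$ in alternative $i$.

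Let $N_a$ be the number of plays of $a$. The divergence between the laws of the two histories equals $\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P_a^i)$, with expectations taken in the base instance [8, Lemma 15.1]. The Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ [8, Theorem 14.2] then gives
$$\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P_a^i)\ge(1-o(1))\log T.\tag{17}$$

If $a$ has type $i$, then (P) gives $\Delta(a)\ge|G_i|\bar x\varepsilon_i$ in the base instance. By (16),
$$\mathrm{KL}(P_a\|P_a^i)\le\frac{2(1+\sqrt\varepsilon)}{w|G_i|}\Delta(a).$$
Any other profile whose support meets $G_i$ either lies outside $\mathcal F_0$ or uses an item of a later group. In both cases $\Delta(a)\ge\varepsilon_i/(2\beta\varepsilon)$, so (16) gives $\mathrm{KL}(P_a\|P_a^i)\le8\beta\varepsilon\Delta(a)/w$.

Let $R$ be the expected regret in the base instance, and let $R_i$ be the part due to profiles of type $i$. Then (17) implies
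$$2(1+\sqrt\varepsilon)R_i+8\beta\varepsilon|G_i|R\ge(1-o(1))\,w|G_i|\log T.$$
Summing over $i$, with $\sum_iR_i\le R$ and $\sum_i|G_i|=d$, yields
$$\liminf_{T\to\infty}\frac R{\log T}\ge\frac{(1-4\varepsilon)d}{2(1+\sqrt\varepsilon)+8\beta\varepsilon d}.$$
Letting $\varepsilon\to0$ gives the lower bound $d/2$. ∎

Finally, suppose that the rewards must lie in $[0,1]$. Give the base interval at weight $x$ the length $wx$. For small $\varepsilon$, all base and extended intervals then lie in $[0,1]$. The same construction with $\gamma=w/(w+2\eta)$ gives (16) with right-hand side $2\eta/w$. Only the estimate for profiles of type $i$ changes, by the factor $1/\bar x\le\beta$. This factor equals one when $KN\le M$ and in the power stage, which proves the claim in the remark of Section VII.
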